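# THE PRICE OF IMPROVING ON GENERALIZED SLICED INVERSE REGRESSION FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

Functional generalized sliced inverse regression (f-GSIR) rests on an operator that is always unbiased and root-$n$ estimable, but that can miss part of an incomplete central class. We determine, up to a logarithmic factor, what it costs to recover more. We use Gaussian nested kernels, fully observed predictors in an infinite-dimensional Hilbert space, a smoothness index $\beta\in[-1/2,0]$ and an eigenvalue decay index $\alpha\ge1$. Let $s=1+2\beta$ and $r=\max\{s,\alpha s/(1+\alpha s)\}$. Suppose that an operator, of whatever form, is unbiased on this model and improves on f-GSIR at one finite-rank distribution whose predictor lies in a closed subspace of infinite codimension. We prove that it cannot be estimated uniformly faster than $\max\{n^{-1/2},(n\log n)^{-r}\}$. Conversely, an explicit unbiased operator improves on f-GSIR at every incomplete finite-rank distribution and is estimable at the rate $n^{-\min(1/2,r)}$. A root-$n$ improvement of this kind therefore exists exactly when $\beta\ge\min\{-1/4,(1-\alpha)/(2\alpha)\}$.

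*MSC2020 subject classifications.* 62B05, 62C20, 62G08, 62R10.

*Key words and phrases.* Central class, completeness, minimax lower bound, moment matching, reproducing kernel Hilbert space, sufficient dimension reduction.

## 1. Introduction.

Curves such as spectra, weather records and pen trajectories now serve routinely as predictors and as responses; see Ramsay and Silverman (2005). Sufficient dimension reduction (SDR) compresses a predictor $X$ while keeping all that it says about a response $Y$. In its original form it looks for a few linear indices [Li (1991)]. Lee, Li and Chiaromonte (2013) replaced the indices by the smallest $\sigma$-field $\mathcal G\subseteq\sigma(X)$ such that

$$Y\perp\!\!\!\perp X\mid\mathcal G.\tag{1}$$

The square-integrable $\mathcal G$-measurable functions form the central class.

Li and Song (2017) carried this theory to random functions by means of nested Hilbert spaces. Their first method, f-GSIR, is built on a cross-covariance operator $\Sigma_{XY}$. This operator can be estimated at the rate $n^{-1/2}$ with no smoothness assumption, but its range is guaranteed to exhaust the central class only under completeness. For the incomplete case they proposed a second-order method, f-GSAVE, under a constant conditional variance assumption, and suggested that other classical methods be extended likewise. Their convergence theory uses the first of the conditions

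$$\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S,\qquad \lambda_j(\Sigma_{XX})=O(j^{-\alpha}),\tag{2}$$

with $\beta>0$. Choi, Tang and Li (2026) added polynomial eigenvalue decay and sharpened the rate for the sufficient predictors, still assuming completeness for full recovery. Neural network methods [Chen et al. (2024), Xu, Yu and Huang (2025)] seek generators of $\mathcal G$ rather than the linear space itself. To our knowledge, no published result limits what an arbitrary replacement for $\Sigma_{XY}$ can achieve.

In this paper we give such a limit. We ask how far the smoothness in (2) can be lowered before $\Sigma_{XY}$ becomes unimprovable. The value $\beta=-1/2$ imposes no smoothness at all. For $\beta\in[-1/2,0]$ and $\alpha\ge1$, put

$$s=1+2\beta,\qquad r=\max\Big\{s,\frac{\alpha s}{1+\alpha s}\Big\}.\tag{3}$$

For Gaussian nested kernels, our main theorem bounds the estimation error below by a multiple of $(n\log n)^{-r}$. It applies to every unbiased operator that adds even one direction to f-GSIR at one finite-rank distribution. A support condition is also needed, which disappears for methods that use the curves only through their inner products. We then attain the rate $n^{-\min(1/2,r)}$.

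The lower bound is unusual in that the estimand is not specified. We show that unbiasedness alone forces an exact linear relation between two entries of the operator, and we hide the coefficient of this relation from the data. The resulting root-$n$ threshold is $s=\min(1/2,1/\alpha)$. For every $\alpha>1$ this is higher than the value $1/(2\alpha)$ suggested by the classical theory of quadratic functionals [Bickel and Ritov (1988), Donoho and Nussbaum (1990)].

Several tools come from elsewhere. Moment matching at the scale $n\log n$ is due to Valiant and Valiant (2011) and Wu and Yang (2019). Impossibility results of a similar spirit concern tests of completeness [Canay, Santos and Shaikh (2013)] and of conditional independence [Shah and Peters (2020)]. Our estimators use independent undersmoothed fits, as in Newey and Robins (2018) and McClean et al. (2024). They are analyzed by leave-one-out arguments like those of Forster and Warmuth (2002), Zhang (2003) and Mourtada, Vaškevičius and Zhivotovskiy (2021).

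Section 2 defines candidate operators. Section 3 introduces two that go beyond f-GSIR, and Section 4 constructs their estimators. Section 5 states the lower bound, the convergence rates and the threshold. Section 6 concludes. All proofs are in the Appendix.

## 2. Candidate operators in nested Hilbert spaces.

Let $X$ and $Y$ take values in nonzero separable real Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$, with $\mathcal H_X$ infinite dimensional. Thus $Y$ may be a function, a vector or a coded category. We observe $n$ independent copies of $(X,Y)\sim P$. The second-level spaces $\mathfrak M_X$ and $\mathfrak M_Y$ are the reproducing kernel Hilbert spaces of

$$\kappa_X(x,x')=e^{-\gamma\|x-x'\|^2},\qquad \kappa_Y(y,y')=e^{-\gamma'\|y-y'\|^2},$$

where $\gamma,\gamma'>0$ are fixed. Write

$$\phi(x)=\kappa_X(\cdot,x),\qquad Z=\kappa_Y(\cdot,Y),\qquad \eta(x)=E(Z\mid X=x),$$

so that $\|\phi(x)\|=\|Z\|=1$ and $\|\eta(x)\|\le1$. Let $\Sigma_{XX}=\operatorname{cov}[\phi(X),\phi(X)]$ and $\Sigma_{XY}=\operatorname{cov}[\phi(X),Z]$.

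Gaussian kernels on separable Hilbert spaces are characteristic: distinct Borel probability measures have distinct kernel means [Wynne and Duncan (2022)]. Hence $\eta(X)$ determines the conditional law of $Y$, and $\mathcal G=\sigma(\eta(X))$ up to null sets. Applying the same property to the positive and negative parts of $u-Eu$ gives

$$u\in L_2(P_X),\ \operatorname{cov}[\phi(X),u(X)]=0\quad\Longrightarrow\quad u\text{ is almost surely constant},\tag{4}$$

and likewise for $Y$. We compare the subspaces

$$\mathcal R(P)=\overline{\operatorname{ran}}(\Sigma_{XY}),\qquad \mathcal C(P)=\operatorname{cl}\{\operatorname{cov}[\phi(X),u(X)]:u(X)\in L_2(\mathcal G)\}$$

of $\mathfrak M_X$. The first is what f-GSIR recovers, and the second is the image of the central class. Clearly $\mathcal R(P)\subseteq\mathcal C(P)$, and

$$\begin{aligned}f\perp\mathcal R(P)&\iff E[f(X)\mid Y]\text{ is constant},\\ f\perp\mathcal C(P)&\iff E[f(X)\mid\mathcal G]\text{ is constant}.\end{aligned}\tag{5}$$

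The gap thus consists of features that f-GSIR discards although they are correlated with a member of the central class.

DEFINITION 1. A *candidate operator* is any rule $P\mapsto\Psi(P)$ whose values are bounded operators from a fixed Hilbert space to $\mathfrak M_X$. It is *unbiased* on a model if $\operatorname{ran}\Psi(P)\subseteq\mathcal C(P)$ throughout the model, and *exhaustive* if $\overline{\operatorname{ran}}\,\Psi(P)=\mathcal C(P)$ throughout. It *improves on f-GSIR at $P$* if $\operatorname{ran}\Psi(P)\not\subseteq\mathcal R(P)$.

Our central class is that of Lee, Li and Chiaromonte (2013). Li and Song (2017) also require $u\in\mathfrak M_X$, which can only shrink $\mathcal C(P)$. Our lower bound therefore covers operators that are unbiased in their sense as well.

We say that $P$ has *finite rank* if $\Sigma_{XY}$ does. By (4), this holds exactly when $\eta(X)$ lies almost surely in a finite-dimensional space. For such $P$, the equality $\mathcal R(P)=\mathcal C(P)$ is equivalent to completeness, that is, to the constants being the only members of $L_2(\mathcal G)$ with constant mean given $Y$.

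EXAMPLE 1. Let $X$ be uniform on three curves, and let $Y$ be binary with a different success probability for each. Then $\mathcal G=\sigma(X)$ and $\dim\mathcal C(P)=2$, whereas $\dim\mathcal R(P)=1$.

## 3. Operators of higher degree.

To show that the lower bound is nearly attained, we need concrete operators. For $k\ge1$, let

$$\Gamma_k=\operatorname{cov}[\phi(X),\eta(X)^{\otimes k}]:\mathfrak M_Y^{\otimes k}\to\mathfrak M_X,$$

so that $\Gamma_1=\Sigma_{XY}$. On the corresponding direct sums define

$$\Psi_2=(\Gamma_1,\Gamma_2),\qquad \Psi_\infty=(\Gamma_k/\sqrt{k!})_{k\ge1}.$$

The second operator adds a third level to the nested construction, with kernel $\exp\langle\eta(x),\eta(x')\rangle$. Kernels defined on kernel means appear in Christmann and Steinwart (2010). The population properties are elementary.

PROPOSITION 1. *On the model of all distributions, $\Psi_2$ is unbiased and $\Psi_\infty$ is exhaustive. Moreover, $\Psi_2$ improves on f-GSIR at every finite-rank $P$ with $\mathcal R(P)\ne\mathcal C(P)$.*

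## 4. Estimation.

4.1. *Ridge fits.* Let $\psi(x)=2^{-1/2}(1,\phi(x))$, a unit vector in $\mathbb R\oplus\mathfrak M_X$. For a subsample of size $N\ge3$ and a constant $\nu>0$, put

$$B=\sum_{i=1}^N\psi(X_i)\otimes\psi(X_i),\qquad G(x,x')=\langle\psi(x),(B+\nu I)^{-1}\psi(x')\rangle,$$

and $\hat\eta(x)=\sum_iG(x,X_i)Z_i$. Let $\Pi$ be the projection onto the ball of radius 2 in $\mathfrak M_Y$. We use three fits:

1. the *plain fit* $\hat\eta$, with $\nu=1$;
2. the *clipped fit* $\Pi\hat\eta$, with $\nu=\log N$;
3. the *shrunken fit* $\Pi[\{1+G(x,x)\}^{-2}\hat\eta(x)]$, with $\nu=(N+1)N^{-\alpha/(1+\alpha s)}$.

The first two are strongly undersmoothed. The third is a ridge version of the estimator of Forster and Warmuth (2002).

4.2. *Implementation of $\Psi_2$ and $\Psi_\infty$.* Let $\Theta_k=E[\psi(X)\otimes\eta(X)^{\otimes k}]$. For each $k$, form $k+1$ disjoint subsamples of size $N=\lfloor n/(k+1)\rfloor$. Compute fits $\tilde\eta_1,\dots,\tilde\eta_k$ from the first $k$ of them. Let $\hat\Theta_k$ be the average, over the last one, of

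$$\psi(X)\otimes\Big\{\bigotimes_{j=1}^k\tilde\eta_j+\sum_{j=1}^k\tilde\eta_1\otimes\cdots\otimes(Z-\tilde\eta_j)\otimes\cdots\otimes\tilde\eta_k\Big\},\tag{6}$$

with all fits evaluated at $X$. If $N<3$, set $\hat\Theta_k=0$.

When $r>s$ we use shrunken fits. When $r=s$ we use plain fits for $\Psi_2$ and clipped fits for $\Psi_\infty$. Finally,

$$\Gamma_k=E[\phi(X)\otimes\eta(X)^{\otimes k}]-E\phi(X)\otimes E[\eta(X)^{\otimes k}].\tag{7}$$

The two expectations involving $\eta$ are the components of $\sqrt2\,\Theta_k$. Substituting $\hat\Theta_k$ and the sample mean of $\phi(X)$ gives $\hat\Psi_2$ and $\hat\Psi_\infty$.

## 5. Asymptotic analysis.

5.1. *The models.* Let $\mathcal P_{\alpha,\beta}(L)$ be the set of distributions such that $\lambda_j(\Sigma_{XX})\le Lj^{-\alpha}$ for all $j$ and $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ for some $S$ with $\|S\|_{\rm HS}\le L$. Let $\mathcal P_{\alpha,\beta}$ be the union over $L$. These sets shrink as $\alpha$ or $\beta$ grows, and $\mathcal P_{1,-1/2}(1)$ contains every distribution.

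We call $\Psi$ *root-$n$ estimable* on $\mathcal P_{\alpha,\beta}$ if, for each $L$, some estimator has operator norm error $O_P(n^{-1/2})$ uniformly on $\mathcal P_{\alpha,\beta}(L)$. Unless stated otherwise, $\alpha\ge1$, $-1/2\le\beta\le0$, and $s$ and $r$ are given by (3).

5.2. *A lower bound for all unbiased operators.* We need two conditions on the distribution at which an improvement occurs.

ASSUMPTION 1. (a) $P_0$ has finite rank. (b) Under $P_0$, $X$ lies almost surely in a closed subspace $\mathcal H_0$ of infinite codimension.

Part (a) corresponds to Assumption 4 of Li and Song (2017), and holds for every response with finitely many values.

Part (b) only leaves room for perturbations. Take a linear isometry $T$ of $\mathcal H_X$ onto a subspace of infinite codimension. It induces an isometry $\phi(x)\mapsto\phi(Tx)$ of $\mathfrak M_X$, and the law of $(TX,Y)$ satisfies (b) and lies in the same models as that of $(X,Y)$. So (b) can be dropped whenever $\overline{\operatorname{ran}}\,\Psi$ is carried along by such isometries, as it is for methods defined through inner products of curves.

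THEOREM 1. *Let $\Psi$ be a candidate operator that is unbiased on $\mathcal P_{\alpha,\beta}$. Suppose it improves on f-GSIR at some $P_0\in\mathcal P_{\alpha,\beta}$ satisfying Assumption 1. Then there are $L<\infty$ and $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{P\in\mathcal P_{\alpha,\beta}(L)}P\Big(\|\hat\Psi-\Psi(P)\|_{\rm OP}\ge c\max\{n^{-1/2},(n\log n)^{-r}\}\Big)\ge\frac14.$$

No formula, continuity or differentiability is assumed for $\Psi$. By Example 1, the bound holds for every exhaustive operator. At $\beta=-1/2$ we have $r=0$, so an operator as in the theorem has no uniformly consistent estimator.

The proof uses only finite-rank laws whose response distribution has a density of at least $1/2$ with respect to that under $P_0$. The theorem remains true if both unbiasedness and the supremum are restricted to these laws. For a categorical response, any polynomial in the class probabilities and the within-class moments of $\phi(X)$ is root-$n$ estimable on this restricted model without smoothness. So no inverse-moment method of any order can improve on f-GSIR at $P_0$ and remain unbiased without further assumptions.

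5.3. *Convergence rates and the threshold.* The next theorem shows that the exponent in Theorem 1 is exact.

THEOREM 2. *For each $L$ there is $C<\infty$ such that, for all $n\ge3$ and $P\in\mathcal P_{\alpha,\beta}(L)$:*

1. $E\|\hat\Psi_2-\Psi_2\|_{\rm HS}\le Cn^{-\min(1/2,\,r)}$;
2. $E\|\hat\Psi_\infty-\Psi_\infty\|_{\rm HS}\le C\{n^{-1/2}+(\log n/n)^r\}$.

Now $r\ge1/2$ exactly when $s\ge\min(1/2,1/\alpha)$. Theorems 1 and 2, together with Proposition 1 and Example 1, thus give the following.

COROLLARY 1. *The following are equivalent:*

1. *some operator is unbiased and root-$n$ estimable on $\mathcal P_{\alpha,\beta}$, and improves on f-GSIR at a member of this model satisfying Assumption 1;*
2. $\beta\ge\min\{-1/4,\ (1-\alpha)/(2\alpha)\}$.

*When the inequality is strict, the operator can be taken to be exhaustive.*

In particular, for the values $\beta>0$ considered by Li and Song (2017), with $S$ Hilbert–Schmidt, an exhaustive operator can be estimated as fast as $\Sigma_{XY}$ itself. Eigenvalue decay does not move the threshold at all until $\alpha$ exceeds 2.

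## 6. Conclusions.

Below an explicit smoothness threshold, f-GSIR has the largest range available to an unbiased root-$n$ estimable operator at every distribution in the model that satisfies Assumption 1. Above the threshold, a root-$n$ estimable operator exhausts the central class. In both regimes, gaining one direction costs the same power of $n$ as gaining all of them.

These results concern candidate operators and their linear ranges. They do not address the rate for the sufficient predictors obtained after inverting $\Sigma_{XX}$. When $0<r<1/2$, a factor $(\log n)^r$ separates Theorem 1 from part 1 of Theorem 2, and we have not closed this gap. We also leave open the lower bound at distributions of infinite rank, and upper bounds for partially observed curves.

## APPENDIX: PROOFS

The letter $C$ denotes constants that may depend on $\gamma,\alpha,\beta$ and $L$. In Sections A.3 and A.4 they depend on $P_0$ instead of $L$.

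### A.1. Smoothness norms.

Let $K$ be the integral operator on $L_2(P_X)$ with kernel $\langle\psi(x),\psi(x')\rangle$. For $0\le s\le1$, let

$$\|u\|_s=\inf\{\|h\|_{L_2}:u=K^{s/2}h\},$$

where $K^0=I$. Thus $\|u\|_0$ is the $L_2$ norm, and $\|u\|_1$ is the least $\|w\|$ such that $u=\langle w,\psi\rangle$ almost surely. For $\mathfrak M_Y$-valued $u$, we sum the squared norms of its coordinates in an orthonormal basis.

We use the Heinz inequality [Kato (1961)]. If $A$ and $A'$ are bounded positive semidefinite operators, $\|T\|\le c_0$ and $TAT^*\preceq c_1^2A'$, then $TA^sT^*\preceq c_0^{2-2s}c_1^{2s}A'^s$. By the factorization lemma of Douglas (1966), this says that a linear map between two scales of the above type, with norms at most $c_0$ at $s=0$ and $c_1$ at $s=1$, has norm at most $c_0^{1-s}c_1^s$ at $s$. We refer to this as interpolation. In particular, $\|u\|_s\le\|u\|_0^{1-s}\|u\|_1^s$.

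LEMMA 1. *The equation $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ has a Hilbert–Schmidt solution if and only if $\|\eta\|_s<\infty$. The solution of least norm satisfies $\|S\|_{\rm HS}\le\|\eta\|_s\le2\|S\|_{\rm HS}+2$. For $\varepsilon>0$,*

$$\inf_\Lambda\{\|\eta-\Lambda\psi\|_0^2+\varepsilon\|\Lambda\|_{\rm HS}^2\}\le\varepsilon^s\|\eta\|_s^2.\tag{8}$$

PROOF. Let $\iota f=f-Ef$ map $\mathfrak M_X$ into the centered $L_2$ space. Its range is dense by (4). Write $\iota=O\Sigma_{XX}^{1/2}$ for its polar decomposition. For $w\in\mathfrak M_Y$ we have $\Sigma_{XY}w=\iota^*\langle w,\eta-E\eta\rangle$. For $S$ with range in $\overline{\operatorname{ran}}(\Sigma_{XX})$, the equation is therefore equivalent to

$$\langle w,\eta-E\eta\rangle=(\iota\iota^*)^{s/2}OSw\quad\text{for all }w.$$

So the least $\|S\|_{\rm HS}$ is the norm of $\eta-E\eta$ in the scale defined by $\iota\iota^*$. At $s=0$ and $s=1$, inclusion from that scale into the scale of $K$ has norm at most 2, and centering in the other direction has norm at most 1. Interpolation and $\|1\|_s\le\sqrt2$ give the first two claims.

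For each coordinate $u$ of $\eta$, the infimum in (8) equals $\varepsilon\langle u,(K+\varepsilon I)^{-1}u\rangle$. Now use $\varepsilon t^s/(t+\varepsilon)\le\varepsilon^s$. □

### A.2. Proof of Proposition 1.

Unbiasedness holds because $\eta(X)$ is $\mathcal G$-measurable. If $f\perp\operatorname{ran}\Psi_\infty$, then $E[(f-Ef)\langle w,\eta\rangle^k]=0$ for all $w$ and $k\ge0$. Since $\eta$ is bounded, $E[(f-Ef)e^{i\langle w,\eta\rangle}]=0$ for all $w$. Uniqueness of Fourier transforms gives $E(f\mid\eta)=Ef$, so $\Psi_\infty$ is exhaustive by (5).

Let $P$ have finite rank, and let $\mathcal A$ be the finite-dimensional span of $1$ and the functions $\langle w,\eta\rangle$. If $\operatorname{ran}\Gamma_2\subseteq\mathcal R(P)$, then (4) shows that $\mathcal A$ is closed under products. Every $\Gamma_k$ then has range in $\mathcal R(P)$, and so $\mathcal C(P)=\mathcal R(P)$. □

### A.3. Perturbations of $P_0$.

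Assume the hypotheses of Theorem 1, and use the subscript 0 for quantities under $P_0$. There are a unit vector $v$ and a function $f\perp\mathcal R(P_0)$ with

$$\chi:=\langle f,\Psi(P_0)v\rangle>0.$$

By unbiasedness, $g=f-E_0f$ is not almost surely zero. Rescale $f$ so that $E_0|g|=2$. For $\tau=\pm1$, define the probability measure $dP^\tau=(\tau g(x))_+\,dP_0$. Under both $P^+$ and $P^-$ we have $E(Z\mid X)=\eta_0(X)$. Since $E_0(g\mid Y)=0$, *the two measures give $Y$ the same distribution*.

Choose a finite-dimensional $V\subseteq\mathfrak M_Y$ containing the values of $\eta_0$, and let $q=\dim V+1$. Then

$$\omega(x)=\big(\eta_0(x),\sqrt{1-\|\eta_0(x)\|^2}\big)$$

is a unit vector in $V\oplus\mathbb R$. In $\mathcal H_0^\perp$, choose unit vectors $e_0,e_1,e_2$ and $q$-dimensional subspaces $\mathcal E_1,\mathcal E_2,\dots$, all mutually orthogonal.

The parameters of a perturbation are an integer $D$, an amplitude $a\in(0,1]$ and, for $j\le D$, a mass $p_j>0$, a sign $\rho_j$ and a linear isometry $U_j:V\oplus\mathbb R\to\mathcal E_j$. Draw a fair sign $\tau$ and then $(X,Y)\sim P^\tau$. Let $Q_j$, the $j$th *cluster*, be the law of

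$$\big(e_0+\rho_j\tau e_1+\sqrt{1-a^2}\,e_2+aU_j\omega(X),\ Y\big).\tag{9}$$

Put

$$m=\sum_jp_j,\qquad \Delta=\sum_j\rho_jp_j,\qquad P=\frac{P_0+\sum_jp_jQ_j}{1+m}.$$

The predictors of the clusters lie in disjoint subsets of

$$\mathbb S=\{x\perp\mathcal H_0:\|x\|^2=3,\ \langle x,e_0\rangle=1\}.$$

For $z\perp\mathcal H_0$, let $\ell_z(x)=e^{\gamma(3-\|x\|^2)}\langle z,x\rangle$. The linear term in the expansion

$$\kappa_X(x,x')=e^{-\gamma\|x\|^2}e^{-\gamma\|x'\|^2}\sum_{k\ge0}\frac{(2\gamma)^k}{k!}\langle x,x'\rangle^k$$

shows that $\ell_z\in\mathfrak M_X$ and $\|\ell_z\|\le C\|z\|$. This function vanishes on $\mathcal H_0$ and equals $\langle z,x\rangle$ on $\mathbb S$.

LEMMA 2. *Suppose $m\le2$. Then $P$ has finite rank, and its regression function $\eta_P$ and covariance operator satisfy*

$$\|\eta_P\|_s^2\le C\{1+m^{1-s}(D/a^2)^s\},\tag{10}$$

$$\sup_j j^\alpha\lambda_j(\Sigma_{XX})\le C(1+ma^2D^{\alpha-1}).\tag{11}$$

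*Moreover, there is $F\in\mathfrak M_X$, not depending on the parameters of the perturbation, such that $\langle F,\Psi(P_0)v\rangle=\chi$ and*

$$\langle\ell_{e_1},\Psi(P)v\rangle=\tfrac12\Delta\,\langle F,\Psi(P)v\rangle.\tag{12}$$

PROOF. The predictor in (9) is a function of $(\tau,X)$ that determines $\eta_0(X)$, and $E(Z\mid\tau,X)=\eta_0(X)$. Hence $\eta_P$ takes the value $\eta_0(X)$ at that predictor, while $\eta_P=\eta_0$ on $\mathcal H_0$. In particular, $\eta_P$ takes values in $V$.

*An extension.* Given $h\in\mathfrak M_X$, let $\bar h$ be its projection onto $\overline{\operatorname{span}}\{\phi(x):x\in\mathcal H_0\}$. Then $\bar h=h$ on $\mathcal H_0$. Each spanning function is constant on $\mathbb S$, so $\bar h$ equals a constant $t'$ there, with $|t'|\le\|h\|$. For any real $t$, the function

$$\bar h+(t-t')\ell_{e_0}\tag{13}$$

equals $h$ on $\mathcal H_0$, equals $t$ on $\mathbb S$, and has norm at most $C(\|h\|+|t|)$.

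*Proof of (10).* Extension by zero from $L_2(P_{0,X})$ to $L_2(P_X)$ is a contraction. It is also bounded for the norms $\|\cdot\|_1$, because (13) minus $t$ extends $h-t$ by zero. Interpolation gives $\|\eta_P1_{\mathcal H_0}\|_s\le C$.

For a unit vector $w\in V$, we have $\langle w,\eta_P\rangle1_{\mathbb S}=\ell_z$ almost surely, where $z=a^{-1}\sum_jU_j(w,0)$. This function has squared norm at most $m$ at $s=0$, and at most $CD/a^2$ at $s=1$. Interpolate and sum over an orthonormal basis of $V$.

*Proof of (11).* We have $\Sigma_{XX}\preceq E_0(\phi\otimes\phi)+A$, where $A=\sum_jp_jE_{Q_j}(\phi\otimes\phi)$. The first operator is a rank-one perturbation of the covariance under $P_0$, so its eigenvalues are $O(j^{-\alpha})$. By Weyl's inequality it suffices to treat $A$.

A cluster point has the form $y+au$. Here $y$ takes one of two values, and $u$ is a unit vector in some $\mathcal E_j$, orthogonal to both. On such points $\phi$ can be identified isometrically with

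$$\phi(y)\otimes e^{-\gamma a^2}\bigoplus_{l\ge0}\{(2\gamma a^2)^l/l!\}^{1/2}u^{\otimes l}.$$

The terms with $l\le k$ lie in a fixed subspace of dimension at most $d_k$, where $d_0=2$ and $d_k=2D(k+1)^q$ for $k\ge1$. The remaining terms have squared norm at most $Ca^2e^{-k}$. Hence $\sum_{i>d_k}\lambda_i(A)\le Cma^2e^{-k}$. For $d_k\le j<d_{k+1}$, it follows that

$$j^\alpha\lambda_{2j}(A)\le j^{\alpha-1}\sum_{i>j}\lambda_i(A)\le Cma^2e^{-k}d_{k+1}^{\alpha-1}\le Cma^2D^{\alpha-1}.$$

The first three eigenvalues are at most $m$. This proves (11). By Lemma 1, $P\in\mathcal P_{\alpha,\beta}$.

*Proof of (12).* Let $F$ be (13) with $h=f$ and $t=E_0f$. Since $F-f$ vanishes $P_0$-almost surely, unbiasedness gives $\langle F,\Psi(P_0)v\rangle=\chi$. For bounded measurable $u$,

$$(1+m)E_P[(F-E_0f)\,u(\eta_P)]=E_0[g\,u(\eta_0)],$$

$$(1+m)E_P[\ell_{e_1}u(\eta_P)]=\sum_jp_j\rho_j\sum_{\tau=\pm1}\frac\tau2E_{P^\tau}[u(\eta_0)]=\frac\Delta2E_0[g\,u(\eta_0)].$$

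Thus $\ell_{e_1}-\Delta F/2$ has constant conditional mean given $\eta_P(X)$. By (5) it is orthogonal to $\mathcal C(P)$, and hence to $\Psi(P)v$. □

The next lemma is a version of the Chebyshev construction of Wu and Yang (2019).

LEMMA 3. *For each integer $J\ge2$ there is a random pair $(t,\sigma)\in[J^{-2},1]\times\{-1,1\}$ such that $E(\sigma t)\ge Et/9$ and $E(\sigma t^l)=0$ for $2\le l\le J+1$.*

PROOF. Let $t_0<\dots<t_J$ be the extremal points of the Chebyshev polynomial $T_J$ transplanted to $[J^{-2},1]$. The Lagrange weights $w_i=\prod_{l\ne i}t_l/(t_l-t_i)$ satisfy $\sum_iw_ih(t_i)=h(0)$ for polynomials $h$ of degree at most $J$. Their signs alternate. Taking $h$ to be the transplanted polynomial gives

$$\sum_i|w_i|=T_J\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9.$$

Give $(t_i,\operatorname{sign}w_i)$ probability $c|w_i|/t_i$, where $c$ is the normalizing constant. Then $E(\sigma t^l)=c\sum_iw_it_i^{l-1}$, which is $c$ for $l=1$ and $0$ for $2\le l\le J+1$. Also $Et\le9c$. □

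### A.4. Proof of Theorem 1.

We construct two hypotheses $\theta=\pm1$ under which $\Delta$ has sign $\theta$. They involve a constant $\delta_0\in(0,1/8]$, chosen in Step 4.

*Step 1: the priors when $r<1/2$.* Put

$$\bar n=n\log n,\qquad J=\lceil2\log n\rceil,\qquad \delta=\delta_0\bar n^{-r},\qquad a^2=\min\{1,\bar n^{1-\alpha(1-r)}\}.$$

Draw $(t_j,\sigma_j)$ as in Lemma 3 and $U_j$ from the Haar distribution, all independently. Set

$$p_j=\frac{Jt_j}{30n},\qquad \rho_j=\theta\sigma_j,\qquad D=\lceil\delta/Ep_1\rceil.$$

Since $p_j\ge1/(30nJ)$, we have $D\le C\bar n^{1-r}$. Also $\delta\le Em\le\delta+J/n$ and $E(\theta\Delta)\ge\delta/9$. The variances of $m$ and $\Delta$ are at most $(J/n)Em=o(\delta^2)$. So, with prior probability tending to one,

$$m\le2\delta,\qquad \theta\Delta\ge\delta/10.\tag{14}$$

On this event, $ma^2D^{\alpha-1}\le C$ and

$$m^{1-s}(D/a^2)^s\le C\bar n^{-r}\max\{\bar n^s,\bar n^{\alpha s(1-r)}\}\le C,$$

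where the last step uses (3). By Lemmas 1 and 2, $P\in\mathcal P_{\alpha,\beta}(L)$ for an $L$ that depends on neither $n$ nor $\delta_0$.

*Step 2: the priors cannot be distinguished.* Suppose we observe a Poisson process with intensity $2n(P_0+\sum_jp_jQ_j)$. With probability tending to one, uniformly in the parameters, it has at least $n$ points. In that case $n$ of them, chosen in random order, form a sample from $P$. It thus suffices to compare the two mixture laws of the process.

Under either mixture, the contributions of $P_0$ and of the $D$ clusters are independent, and the first does not involve $\theta$. Let $R_k^\rho$ be the joint law of $k$ draws from a cluster with sign $\rho$, averaged over $U_j$. It does not involve $p_j$.

The key fact is that $R_1^+=R_1^-$. Indeed, given $(\tau,X,Y)$, the vector $U_j\omega(X)$ is uniform on the unit sphere of $\mathcal E_j$. Moreover, $\tau$ is independent of $Y$, because $P^+$ and $P^-$ give $Y$ the same law. So $\rho\tau$, $U_j\omega(X)$ and $Y$ are independent, with laws free of $\rho$.

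Write

$$\pi_k(x)=\frac{e^{-x}x^k}{k!}=\sum_{l\ge k}(-1)^{l-k}\binom lk\frac{x^l}{l!}.$$

The two laws of the data from one cluster differ by $\sum_{k\ge2}E[\sigma_j\pi_k(2np_j)](R_k^+-R_k^-)$. By Lemma 3, the powers $2\le l\le J+1$ contribute nothing. Since $2np_j\le J/15$ and $l!\ge(l/e)^l$, the total variation distance for one cluster is at most

$$\sum_{l\ge J+2}\frac{(2J/15)^l}{l!}\le\sum_{l\ge J+2}e^{-l}\le n^{-2}.$$

For all clusters together it is at most $Dn^{-2}\to0$. Every test of $\theta$ therefore has average error probability at least $1/2-o(1)$.

*Step 3: the hypotheses when $r\ge1/2$.* Take $D=2$, $a=1$, $\rho_1=1$, $\rho_2=-1$ and fixed $U_1,U_2$. Let $p_j=\delta_0(1+\theta\rho_jh)/2$, where $h=1/(4\sqrt n)$. Then

$$m=\delta_0,\qquad \theta\Delta=\delta_0/(4\sqrt n).\tag{15}$$

Again both laws lie in $\mathcal P_{\alpha,\beta}(L)$, with $L$ free of $n$ and $\delta_0$. Their chi-squared divergence is at most $4\delta_0h^2/(1-h^2)\le1/(30n)$. By Pinsker's inequality, the $n$-fold products are within $1/2$ in total variation. Every test has average error probability at least $1/4$.

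*Step 4: reduction to testing.* Fix $L$ as above, large enough that the model also contains $P_0$. Put $c_0=\chi/(4\|F\|)$. If, for every sample size, every estimator satisfies

$$\sup_{P\in\mathcal P_{\alpha,\beta}(L)}P(\|\hat\Psi-\Psi(P)\|_{\rm OP}\ge c_0)\ge1/4,$$

then the theorem holds with $c=c_0$.

Otherwise this supremum is below $1/4$ for some estimator based on some fixed number $n_0$ of observations. Choose $\delta_0=1/(8n_0)$. If $P$ satisfies (14) or (15), the total variation distance between $P^{n_0}$ and $P_0^{n_0}$ is at most $n_0m\le1/4$. Under $P$, that estimator is within $c_0$ of $\Psi(P)$ with probability above $3/4$, and within $c_0$ of $\Psi(P_0)$ with probability above $1/2$. These events intersect, so $\|\Psi(P)-\Psi(P_0)\|_{\rm OP}\le2c_0$. Hence $\langle F,\Psi(P)v\rangle\ge\chi/2$, and (12) gives

$$\theta\langle\ell_{e_1},\Psi(P)v\rangle\ge\chi|\Delta|/4.$$

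Now let $\hat\Psi$ be any estimator based on $n$ observations. The sign of $\langle\ell_{e_1},\hat\Psi v\rangle$ equals $\theta$ whenever $\|\hat\Psi-\Psi(P)\|_{\rm OP}<\chi|\Delta|/(4\|\ell_{e_1}\|)$. The theorem follows from (14) and Step 2 when $r<1/2$, and from (15) and Step 3 when $r\ge1/2$. □

### A.5. Properties of the ridge fits.

For a random $\mathfrak M_Y$-valued function $u$, let $c_u(x,x')=E\langle u(x),u(x')\rangle$, and let $[u]$ be the norm of $c_u$ in $L_2(P_X\otimes P_X)$. The kernel $c_u$ is positive semidefinite, and $c_{u+u'}\preceq2c_u+2c_{u'}$. On positive operators the Hilbert–Schmidt norm is monotone and at most the trace. Hence

$$[u]\le E\|u\|_0^2,\qquad [u+u']\le2[u]+2[u'].\tag{16}$$

Decompose $\hat\eta=\eta+b+\zeta$, where

$$b(x)=\sum_iG(x,X_i)\eta(X_i)-\eta(x),\qquad \zeta(x)=\sum_iG(x,X_i)\{Z_i-\eta(X_i)\}.$$

LEMMA 4. *Let $P\in\mathcal P_{\alpha,\beta}(L)$.*

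1. *If $\nu\ge1$, then $E\|b\|_0^2\le C(\nu/N)^s$, $\sup_xE\|\zeta(x)\|^2\le1$ and $[\zeta]\le4N^{-1/2}$.*
2. *The clipped fit satisfies $[\tilde\eta-\eta]\le C\{N^{-1/2}+(\log N/N)^s\}$.*
3. *If $\alpha>1$, the shrunken fit satisfies $[\tilde\eta-\eta]\le CN^{-\alpha s/(1+\alpha s)}$.*

PROOF. Add an independent observation. Let $H$ be the ridge hat matrix of the $N+1$ points, and put $h_i=H_{ii}$. By the Sherman–Morrison formula, $1-h_{N+1}=\{1+G(X_{N+1},X_{N+1})\}^{-1}$. For any responses $z_i$, the ridge prediction at $X_i$ from the other points is

$$\{(Hz)_i-h_iz_i\}/(1-h_i).\tag{17}$$

Since the full fit minimizes the ridge criterion, every Hilbert–Schmidt $\Lambda$ satisfies

$$\sum_i\|z_i-(Hz)_i\|^2\le\sum_i\|z_i-\Lambda\psi(X_i)\|^2+\nu\|\Lambda\|_{\rm HS}^2.\tag{18}$$

*Part 1.* Take $z_i=\eta(X_i)$. As $\nu\ge1$, we have $1-h_i\ge1/2$, so the error of (17) is at most $2\|z_i-(Hz)_i\|$. Exchangeability, (18) and (8) give $E\|b\|_0^2\le4(\nu/N)^s\|\eta\|_s^2$.

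Next,

$$\sum_iG(x,X_i)G(x',X_i)=\langle\psi(x),B(B+\nu I)^{-2}\psi(x')\rangle.$$

This kernel is at most $1/(4\nu)$ on the diagonal, and is dominated by $G$ in the semidefinite order. Given the design, the errors $Z_i-\eta(X_i)$ are independent and centered, with second moments at most 1. Hence $E\|\zeta(x)\|^2\le1$ and $c_\zeta\preceq EG$. It follows that $[\zeta]^2\le E\{G(X,X')^2\}$ for two new points $X,X'$.

Let $H'$ be the hat matrix of all $N+2$ points, and let $\mathbf G$ be the $2\times2$ matrix of values of $G$ at the new points. By Woodbury's formula, the corresponding block of $H'$ is $I-(I+\mathbf G)^{-1}$. Its off-diagonal entry is $G(X,X')/\det(I+\mathbf G)$, and the determinant is at most 4. Since $0\preceq H'\preceq I$, the squared entries of $H'$ sum to at most $N+2$. Exchangeability now gives $E\{G(X,X')^2\}\le16/(N+1)$.

*Part 2.* Because $\Pi$ is a contraction and $\|\eta\|\le1$,

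$$\|\Pi\hat\eta-\eta-\zeta\|\le\|b\|+(\|\zeta\|-1)_+$$

pointwise. For independent centered Hilbert-valued $\xi_i$ with $\sum_i\|\xi_i\|_\infty^2\le w$, Pinelis (1994, Theorem 3.5) gives $P(\|\sum_i\xi_i\|\ge t)\le2e^{-t^2/(2w)}$. Given the design, this applies to $\zeta(x)$ with $w=1/\nu$. For $\nu=\log N$,

$$E(\|\zeta(x)\|-1)_+^2\le\int_1^\infty4te^{-\nu t^2/2}\,dt\le4N^{-1/2}.$$

Now use part 1 and (16).

*Part 3.* Take $z_i=Z_i$. Before projection, the shrunken prediction is $(1-h_i)^2$ times (17). Its residual is

$$(1-h_i)\{z_i-(Hz)_i\}+h_i(2-h_i)z_i.$$

By convexity, the squared norm of this residual is at most $\|z_i-(Hz)_i\|^2+4h_i$. Average over $i$, apply (18), take expectations and subtract $E\|Z-\eta(X)\|^2$. Projection cannot increase the distance to $\eta$. With $\varepsilon=\nu/(N+1)$, (8) therefore gives

$$E\|\tilde\eta-\eta\|_0^2\le\varepsilon^s\|\eta\|_s^2+\frac{4E\operatorname{tr}H}{N+1}.$$

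The function $t/(t+\varepsilon)$ is operator concave, so $E\operatorname{tr}H\le\operatorname{tr}\{K(K+\varepsilon I)^{-1}\}$. Since $\lambda_{j+2}(K)\le\lambda_j(\Sigma_{XX})$ and $\alpha>1$, this trace is at most $C\varepsilon^{-1/\alpha}$. Substitute $\varepsilon=N^{-\alpha/(1+\alpha s)}$ and use (16). □

### A.6. Proof of Theorem 2.

If $N<3$, then $n<3(k+1)$ and $\|\hat\Theta_k-\Theta_k\|\le1\le C^kn^{-1/2}$. Assume from now on that $N\ge3$, so that $N\ge n/(2k+2)$.

Let $u_j=\tilde\eta_j-\eta$. These are independent copies of a random function $u$. For $A\subseteq\{1,\dots,k\}$, let $u_A$ be the tensor product whose $j$th factor is $u_j$ if $j\in A$ and $\eta$ otherwise. Expanding (6), we find

$$E(\hat\Theta_k\mid\text{fits})-\Theta_k=\sum_{|A|\ge2}(1-|A|)I_A,\qquad I_A=\int\psi\otimes u_A\,dP_X.$$

By independence of the fits,

$$E\|I_A\|^2=\iint\langle\psi(x),\psi(x')\rangle\,\langle\eta(x),\eta(x')\rangle^{k-|A|}\,c_u(x,x')^{|A|}\,dP_X(x)\,dP_X(x').\tag{19}$$

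For clipped or shrunken fits, $|c_u|\le9$, so (19) is at most $9^k[u]^2$. The summands (6) have norm at most $C^k$ and are independent given the fits. Hence

$$E\|\hat\Theta_k-\Theta_k\|\le C^k(N^{-1/2}+[u]).$$

By (7), the estimator of $\Gamma_k$ obeys a bound of the same form. Apply part 2 of Lemma 4 when $r=s$, and part 3 when $r>s$, which forces $\alpha>1$. Since $\sum_kC^k/\sqrt{k!}<\infty$, this proves part 2 of the theorem. It also proves part 1 when $r>s$.

It remains to treat plain fits with $k\le2$. For $k=1$, (6) is just $\psi(X)\otimes Z$. For $k=2$, (19) is at most $[u]^2$, and $[u]\le C(N^{-1/2}+N^{-s})$ by Lemma 4 and (16). This bounds the conditional bias.

To bound the fluctuation about the conditional mean, write (6) as

$$\psi\otimes(\hat\eta_1\otimes Z+Z\otimes\hat\eta_2-\hat\eta_1\otimes\hat\eta_2),\qquad \hat\eta_j=\eta+b_j+\zeta_j,$$

and separate the term $-\psi\otimes b_1\otimes b_2$. Its sample average and its conditional mean each have expected norm at most $E\|b\|_0^2\le CN^{-s}$. Every other term has a bounded second moment, because the two fits are independent, $E\|b\|_0^2\le C$ and $\sup_xE\|\zeta(x)\|^2\le1$. Those terms therefore contribute at most $CN^{-1/2}$. This proves part 1 when $r=s$. □
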